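# Subsampling Based Community Detection Without Accuracy or Balance Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The `SONNET` algorithm of Chakrabarty, Sengupta and Chen clusters subnetworks that share a small overlap and matches their labels on that overlap. Its error bound requires each subnetwork to contain fewer errors than the smallest community has members in the overlap. We remove this requirement. For every network and every base algorithm, the error of `SimpleSONNET` is at most essentially three times the base error, plus a remainder of order $K/\min(o,m)$. Here $K$ is the number of communities, and $o$ and $m$ are the sizes of the overlapping and non-overlapping parts. The factor 3 is sharp for $K\ge5$. A new stitching rule lowers it to $5/2$ for all $K$ and to 2 for $K=2$, relative to the average base error. No stitching rule has a high-probability factor below 2, and for $K\ge 3$ none avoids a remainder of order $K/o$.

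*Key words and phrases:* Community detection, consensus clustering, divide and conquer, label matching, subsampling.

## 1. Introduction

Many community detection methods are too costly to run on a large network. A common remedy is to run them on small subnetworks and combine the outputs. Since each output is determined only up to a permutation of the labels, the combination step can add errors of its own.

Mukherjee et al. (2021) proposed two ways to combine the outputs. PACE avoids label matching by averaging co-membership matrices, but it needs enough subnetworks to cover pairs of nodes. GALE matches labels sequentially, and its guarantee assumes that the local errors are small compared with the smallest community. Bhadra et al. (2025) cluster a single subnetwork and assign the other nodes one at a time, with guarantees under balanced blockmodels. Chakrabarty et al. (2025a) introduced `SONNET`, in which all subnetworks share one overlap, and later used the same design for cross-validation (Chakrabarty et al., 2025b).

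The closest result to ours is Theorem 2 of Chakrabarty et al. (2025a). It concerns `SimpleSONNET` with $s$ subnetworks, each made of $o$ shared nodes and $m$ nodes of its own. Let $\pi_{\min}$ be the smallest community proportion. Suppose that each subnetwork has misclustering proportion below $\epsilon$ with probability at least $1-\alpha$, and that
$$2\epsilon(o+m)\le \frac{o\,\pi_{\min}}{1+\pi_{\min}}. \tag{1.1}$$
Then the final proportion is at most $s(o+m)\epsilon/n$ with probability at least
$$1-(s-1)K\exp\Big\{-\frac{o\,\pi_{\min}^3}{4(1+\pi_{\min})^2}\Big\}-(5s-4)\alpha. \tag{1.2}$$
The 2 in (1.1) appears because their matrix loss counts a misclustered node twice.

These requirements are restrictive. The permitted error vanishes with $o/m$, one very small community voids the guarantee, and (1.2) is informative only when $o$ is at least of order $K^3\log(sK)$.

This paper gives error bounds that need no such conditions. Without (1.1), label matching can fail, so we bound the cost of wrong matches instead of ruling them out. We determine the exact worst-case factor of `SimpleSONNET` for $K\ge5$, construct a rule with a smaller factor, and prove lower bounds for all rules.

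Several ingredients have precedents. Comparing with one reference through the triangle inequality is the center-star argument of Gusfield (1993). For $K=2$, our stitching criterion is the least squares criterion of consensus clustering (Dimitriadou et al., 2002; Jain, 2018). Zhou et al. (2023) study consensus clustering when every input labels every object and follows a random perturbation model. Here the errors are arbitrary, and each node outside the overlap is labeled only once.

Section 2 describes the algorithms, Section 3 states the results, and Section 4 discusses what remains open. Proofs are in the Supplementary Materials.

## 2. Methodology

Let $G$ be a fixed or random network on a set $S$ of $n=o+sm$ nodes. The true labeling $z:S\to[K]=\{1,\dots,K\}$ is fixed, with $K\ge2$ and community proportions $\pi_1,\dots,\pi_K$. For labelings $x,y$ and a set $T$, let $h_T(x,y)$ be the proportion of $T$ on which they differ. The letters $\sigma$ and $\tau$ denote permutations of $[K]$. The error of an estimate is
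$$\delta(\hat z,z)=\min_\tau h_S(\tau\hat z,z).$$

The division step splits $S$ uniformly at random, independently of $G$, into an overlap $S_0$ of size $o$ and parts $S_1',\dots,S_s'$ of size $m$. The detection step applies an algorithm $\mathcal A$ to the subnetwork on $S_q=S_0\cup S_q'$ and obtains $x_q:S_q\to[K]$. The algorithm may use node attributes and an independent random seed for each run. As in `SONNET`, it is not told which nodes form the overlap. Write
$$\epsilon_q=\min_\sigma h_{S_q}(\sigma x_q,z),\qquad \bar\epsilon=\frac1s\sum_{q=1}^s\epsilon_q .$$

A *stitching rule* is any map, possibly randomized, from the split and the outputs $x_1,\dots,x_s$ to a labeling of $S$.

> **Algorithm 1** `SimpleSONNET` (Chakrabarty et al., 2025a)
>
> 1. Carry out the division and detection steps.
> 2. Let $\sigma_1$ be the identity. For $q\ge2$, let $\sigma_q$ minimize $h_{S_0}(\sigma x_q,x_1)$.
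> 3. Return $\hat z=x_1$ on $S_0$ and $\hat z=\sigma_qx_q$ on $S_q'$.

The new rule chooses all permutations jointly. Given $\sigma_1,\dots,\sigma_s$, define the *dissent* at a node $i\in S_0$ by
$$u_i=1-\max_{l\in[K]}\frac1s\,\#\{q:\sigma_qx_q(i)=l\},$$
and let
$$\Psi=\frac1o\sum_{i\in S_0}\psi(u_i),\qquad \psi(u)=u-\kappa u^2,\qquad \kappa=\begin{cases}1,&K=2,\\ 4/11,&K\ge3.\end{cases}$$
Let $\Psi_{\min}$ be the minimum of $\Psi$ over $\sigma_1,\dots,\sigma_s$.

> **Algorithm 2** `ConsensusSONNET`
>
> 1. Carry out the division and detection steps.
> 2. Choose $\sigma_1,\dots,\sigma_s$ to minimize $\Psi$.
> 3. Return $\hat z=\sigma_qx_q$ on $S_q'$. Independently for each $i\in S_0$, draw $q$ uniformly from $[s]$ and set $\hat z(i)=\sigma_qx_q(i)$.

Ties may be broken arbitrarily in both algorithms.

## 3. Theoretical Results

Throughout, $0<\eta\le1$, $t\ge0$, and
$$R_t=\frac{315\,(K+t)}{\eta\,\min(o,m)}.$$
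The numerical constant has not been optimized.

### 3.1 General Error Bound for `SimpleSONNET`

**Theorem 1.** *For every $G$, $z$, $\mathcal A$, $s$, $o$ and $m$, the output of `SimpleSONNET` satisfies*
$$\delta(\hat z,z)\le(1+\eta)(\bar\epsilon+2\epsilon_1)+R_t \tag{3.1}$$
*with probability at least $1-e^{-t}$. Moreover,*
$$\mathbf E\,\delta(\hat z,z)\le3(1+\eta)\,\mathbf E\,\epsilon_1+R_0 .$$

Suppose only that $\mathbf P(\epsilon_q\le\epsilon)\ge1-\alpha$. A union bound in (3.1) gives
$$\delta(\hat z,z)\le3(1+\eta)\epsilon+R_t\quad\text{with probability at least }1-s\alpha-e^{-t}.$$
Alternatively, apply Markov's inequality to the proportion of $q$ with $\epsilon_q>\epsilon$. This gives the bound $(1+\eta)(3\epsilon+\sqrt\alpha)+R_t$ with probability at least $1-\alpha-\sqrt\alpha-e^{-t}$, for any $s$.

In particular, `SimpleSONNET` is consistent whenever $\mathbf E\epsilon_1\to0$ and $\min(o,m)/K\to\infty$, whatever the community sizes and the number of subnetworks. Where (1.1) holds, the earlier bound can be the smaller of the two. Theorem 1 extends the guarantee to every case that (1.1) and (1.2) exclude.

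### 3.2 General Error Bound for `ConsensusSONNET`

Bound (3.1) depends on the accuracy of the first subnetwork. Joint matching removes this dependence and improves the factor. Let $c_2=2$, and let $c_K=5/2$ for $K\ge3$.

**Theorem 2.** *For every $G$, $z$, $\mathcal A$, $s$, $o$ and $m$, the output of `ConsensusSONNET` has the following properties.*

*(a) With probability at least $1-e^{-t}$,*
$$\delta(\hat z,z)\le(1+\eta)\,c_K\,\bar\epsilon+R_t. \tag{3.2}$$
*Also $\mathbf E\,\delta(\hat z,z)\le(1+\eta)c_K\mathbf E\,\epsilon_1+R_0$.*

*(b) There is an absolute constant $C$ such that, for each $\beta>0$, with probability at least $1-3e^{-t}$,*
$$\delta(\hat z,z)\le(1+\eta)\bar\epsilon+C\Big(\frac{\bar\epsilon^{\,2}}{\beta}+\sum_{k:\pi_k<\beta}\pi_k+R_t\Big). \tag{3.3}$$

Only the average base error enters, so $\mathcal A$ may fail completely on some subnetworks. Taking $\beta=\pi_{\min}$ in (3.3) shows that the factor approaches $1+\eta$ as $\bar\epsilon/\pi_{\min}\to0$. Larger values of $\beta$ show that very small communities add at most a multiple of their total proportion.

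### 3.3 Lower Bounds

**Theorem 3.**

*(a) Let $K\ge5$ and $c<3$. There are $\epsilon>0$ and a sequence of instances $(G,z,\mathcal A)$ with $o=m=s\to\infty$ such that $\mathbf P(\max_q\epsilon_q\le\epsilon)\to1$, while `SimpleSONNET` has*
$$\liminf\mathbf P\{\delta(\hat z,z)>c\epsilon\}>0.$$

*(b) Let $K\ge2$ and $c<2$. For every stitching rule, there are $\epsilon>0$ and a sequence of instances with $o=m=s\to\infty$ such that $\mathbf P(\bar\epsilon\le\epsilon)\to1$, while*
$$\liminf\mathbf P\{\delta(\hat z,z)>c\epsilon\}>0.$$

*(c) Fix $o\ge K\ge3$ and $m\ge1$. For every stitching rule, there is a sequence of instances with $s\to\infty$ and all $\epsilon_q=0$ such that*
$$\liminf\mathbf E\,\delta(\hat z,z)\ge\frac{K}{24\,o}.$$

Thus, among bounds that hold with probability tending to one, the worst-case factor of `SimpleSONNET` is exactly 3 for $K\ge5$, and `ConsensusSONNET` is strictly better. For $K=2$, the factor in (3.2) is optimal among all stitching rules. Part (c) shows that, for fixed $\eta$, the remainder $R_0$ has the optimal order when $3\le K\le o\le m$.

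### 3.4 Computational Cost of `ConsensusSONNET`

Both algorithms make the same $s$ calls to $\mathcal A$. Exhaustive minimization of $\Psi$ takes time exponential in $s$, but an approximate minimizer suffices for (3.2).

**Theorem 4.** *If Step 2 of Algorithm 2 only achieves $\Psi\le\rho\Psi_{\min}$ for some $\rho\ge 1$, then (3.2) holds with its right side multiplied by $\rho$. For integers $b\ge4$ and $J\ge1$, a randomized procedure achieves $\rho=1+20/\sqrt b$ with probability at least $1-2^{-J}$, in time*
$$O\{J(K!)^b(s+b)(oK+K^3)\}.$$

For fixed $K$, $b$ and $J$, this is linear in the number $so$ of overlap labels. The constant is too large for the procedure to be practical as it stands.

### 3.5 Spectral Clustering on SBM and DCBM

Suppose that edges are independent with probabilities $p_n\vartheta_i\vartheta_jB_{z(i)z(j)}$. Here $p_n\le1$, $B$ is a fixed nonsingular symmetric matrix with largest entry 1, $\vartheta_i\in[\vartheta_0,1]$, and $\pi_{\min}\ge\pi_0$, for fixed $K$ and $\vartheta_0,\pi_0>0$. This is a degree corrected blockmodel (DCBM). It is a stochastic blockmodel (SBM) when all $\vartheta_i=1$.

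Put $d=o+m$. For the SBM, let $\mathcal A$ be spectral clustering with approximate $K$-means, and set $r=(dp_n)^{-1}$. For the DCBM, let $\mathcal A$ be spherical $K$-median spectral clustering, and set $r=(dp_n)^{-1/2}$.

**Corollary 1.** *There is a constant $C_0$ such that, if $dp_n\ge C_0\log d$, both algorithms satisfy*
$$\mathbf E\,\delta(\hat z,z)=O\Big(r+\frac1{\min(o,m)}\Big),$$
*uniformly in $s$.*

When $o\le m$, an overlap of order $1/r$ therefore preserves the base rate. Inserting the same rate in (1.1) requires an overlap of order $dr$. For example, take an SBM with $p_n=(\log n)^3/n$ and $m\asymp n/\log n$. The sufficient overlap falls from order $n/(\log n)^3$ to order $(\log n)^2$.

## 4. Discussion

Stitching on a random overlap loses only a constant factor and a small remainder, even when labels are matched incorrectly. For two communities we have found the optimal factor. For $K\ge3$ we have only shown that it lies between 2 and $5/2$.

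The lower bounds on the factors concern high-probability guarantees for arbitrary base algorithms. Smaller factors may hold in expectation or for particular algorithms. We have not analyzed the repetition step of `SONNET` or studied the new rule numerically.

## Supplementary Materials

### S1. A Uniform Sampling Inequality

We use two standard facts about a uniform random subset $T$ of fixed size.

First, if $N$ counts the members of $T$ in a given set and $\mu=\mathbf EN$, then $\mathbf Ee^{\lambda N}\le\exp\{\mu(e^\lambda-1)\}$ for all real $\lambda$ (Hoeffding, 1963, Theorem 4). The usual Chernoff bounds follow, and so does
$$\mathbf E\,e^{\lambda(N-\mu)}\le e^{\lambda^2\mu},\qquad|\lambda|\le1. \tag{S1}$$

Second, the inclusion indicators are negatively associated (Joag-Dev and Proschan, 1983). Hence $\mathbf E\prod_kF_k\le\prod_k\mathbf EF_k$ for nonnegative functions $F_k$ of disjoint sets of indicators, provided that all are nondecreasing or all are nonincreasing.

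**Lemma S1.** *Let $x,z$ be labelings of a finite set $V$, let $T\subset V$ be uniform of fixed size, and let $0<\theta\le1$. Let $\Delta$ be the least nonnegative number such that*
$$|h_T(\sigma x,z)-h_V(\sigma x,z)|\le\theta\,h_V(\sigma x,z)+\Delta\quad\text{for all }\sigma.$$
*Then $\mathbf E\exp(\theta|T|\Delta/9)\le e^K$.*

A union bound over permutations would give $K\log K$ in the exponent. We avoid it by treating the rows of the confusion matrix separately.

*Proof.* Relabel $x$ so that the identity minimizes $h_V(\sigma x,z)$. Let $N_{kl}$ count the nodes of $T$ with $z=k$ and $x=l$. Put $\mu_{kl}=\mathbf EN_{kl}$, $\mu=\sum_{k\ne l}\mu_{kl}$ and $\lambda=\theta/3$. For a fixed sign $\varsigma\in\{-1,1\}$, define
$$X=\varsigma\sum_{k\ne l}(N_{kl}-\mu_{kl})-\lambda\mu,\qquad Y=\max_{W\subset[K]}\sum_{k\in W}\{\varsigma(N_{kk}-\mu_{kk})-\lambda\mu_{kk}\},$$
$$Z=\sum_k\max_{l\ne k}\{-\varsigma(N_{kl}-\mu_{kl})\}_+-\lambda\mu .$$
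By (S1), $\mathbf Ee^{\lambda X}\le1$ and $\mathbf Ee^{\lambda Y}\le2^K$.

To bound $Z$, note that $e^a\ge2a$ and $e^a\ge 1+a$ for all real $a$. Therefore, for any real numbers $a_l$,
$$\exp\{\max_l(a_l)_+\}\le2\Big\{1+\sum_l(e^{a_l}-1-a_l)\Big\}.$$
Fix $k$ and take $a_l=-\varsigma\lambda(N_{kl}-\mu_{kl})$ for $l\ne k$. These variables have mean zero, so the expectation of the right side is at most
$$2\Big\{1+\sum_{l\ne k}(e^{\lambda^2\mu_{kl}}-1)\Big\}\le2\exp\Big(\lambda^2\sum_{l\ne k}\mu_{kl}\Big).$$
The row maxima depend on disjoint sets of nodes and are monotone in the same direction. Negative association gives $\mathbf Ee^{\lambda Z}\le2^K$.

If $W$ is the set of labels moved by $\sigma$, then
$$|T|\,h_T(\sigma x,z)=\sum_{k\ne l}N_{kl}+\sum_{k\in W}N_{kk}-\sum_{k\in W}N_{k,\sigma^{-1}(k)} .$$
Both $\mu$ and $\sum_{k\in W}\mu_{kk}$ are at most $|T|h_V(\sigma x,z)$. Consequently,
$$\varsigma|T|\{h_T(\sigma x,z)-h_V(\sigma x,z)\}\le X+Y+Z+3\lambda|T|h_V(\sigma x,z).$$
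Hölder's inequality gives $\mathbf Ee^{\lambda(X+Y+Z)/3}\le2^{2K/3}$. Summing over the two signs,
$$\mathbf E\,e^{\lambda|T|\Delta/3}\le1+2\cdot2^{2K/3}\le e^K,$$
because $K\ge2$. ∎

### S2. Label Matching on the Overlap

This section is deterministic. Write $h=h_{S_0}$, and let $\langle\cdot\rangle$ denote an average over $S_0$. For given $\sigma_1,\dots,\sigma_s$, put
$$w_q=\sigma_qx_q,\qquad e_q=\min_\sigma h(\sigma x_q,z),\qquad \bar e=\frac1s\sum_qe_q,\qquad D=\min_\tau\frac1s\sum_qh(\tau w_q,z).$$

**Lemma S2.**

*(a) If $\Psi\le\rho\Psi_{\min}$ with $\rho\ge1$, then $D\le\rho\,c_K\bar e$.*

*(b) Suppose that $\Psi=\Psi_{\min}$. Designate some communities as large. If each of these occupies a proportion at least $\hat\beta>0$ of $S_0$, and the others together occupy a proportion $\hat M$, then*
$$D\le\bar e+\hat M+120\,\bar e^{\,2}/\hat\beta .$$

*Proof.* Choose $\tau_q$ with $h(w_q,\tau_qz)=e_q$. Let $f_i$ be the proportion of $q$ with $w_q(i)\ne\tau_qz(i)$, so that $\langle f\rangle=\bar e$.

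The labelings $\tau_q^{-1}w_q$ have dissent at most $f_i$ at node $i$. For $K\ge3$, $\psi$ is increasing on $[0,1]$. For $K=2$, this dissent equals $\min(f_i,1-f_i)$, and $\psi(f)=\psi(1-f)$. In both cases $\Psi_{\min}\le\langle\psi(f)\rangle\le\bar e$. Under the hypothesis of (a), therefore,
$$\langle\psi(u)-\psi(f)\rangle\le(\rho-1)\bar e. \tag{S2}$$

*Part (a), $K=2$.* Let $a$ be the proportion of $q$ for which $\tau_q$ is the identity, and let $b=1-a$. Write $f_i=A_i+B_i$, where $A_i$ comes from these $q$ and $B_i$ from the others. The proportion of $q$ with $w_q(i)\ne z(i)$ is $g_i=A_i+b-B_i$, and $\psi(u_i)=g_i(1-g_i)$. Hence
$$\psi(u_i)-\psi(f_i)=(a-2A_i)(b-2B_i)\ge ab-2bA_i-2aB_i .$$
Let $A,B,g$ be the averages over $S_0$. By (S2), $ab-2bA-2aB\le(\rho-1)\bar e$. Since $4AB\le(A+B)^2=\bar e^{\,2}$,
$$g(1-g)=\bar e(1-\bar e)+(a-2A)(b-2B)\le\rho\bar e .$$
Thus $D=\min(g,1-g)\le2g(1-g)\le2\rho\bar e$.

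*Part (a), $K\ge3$.* Let $Q_{kl}$ be the proportion of $q$ with $\tau_q(k)=l$. The matrix $Q$ is doubly stochastic. Define
$$\phi(y)=\min\Big\{1,\max\Big(0,\frac{8y-1}6\Big)\Big\},\qquad y\in\mathbb R .$$
This function is nondecreasing and satisfies $\phi(1-y)=1-\phi(y)$.

For any probability vector $(y_l)$ we have $\sum_l\phi(y_l)\le1$. This is clear if at most one term is positive. If $j\ge2$ terms are positive, their sum is at most $(8-j)/6\le1$.

So $(\phi(Q_{kl}))$ is doubly substochastic. Such a matrix is entrywise dominated by a doubly stochastic matrix, which is a convex combination of permutation matrices (von Neumann and Birkhoff; see Marshall et al., 2011, Chapter 2). Hence there is a random permutation $\tau$ with
$$\mathbf P\{\tau(k)=l\}\ge\phi(Q_{kl})\quad\text{for all }k,l.$$

Fix a node $i$ with $z(i)=k$ and plurality label $l$, and abbreviate $u=u_i$, $f=f_i$. A proportion $1-u$ of the $q$ have $w_q(i)=l$, and only a proportion $f$ have $w_q(i)\ne\tau_q(k)$. Thus $Q_{kl}\ge1-u-f$. The expected proportion of $q$ with $w_q(i)\ne\tau(k)$ is then at most
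$$1-(1-u)\phi(1-u-f)=u+(1-u)\phi(u+f). \tag{S3}$$
Set
$$F(u,f)=\frac{11}6\{\psi(u)-\psi(f)\}+\frac52f=\frac{11u-4u^2+4f+4f^2}6 .$$
We have $F(u,f)\ge u$, and expanding gives
$$F(u,f)-u-(1-u)\frac{8(u+f)-1}6=\frac{(1-2u-2f)^2}6\ge0 .$$
So (S3) is at most $F(u,f)$. Averaging over nodes and using (S2),
$$D\le\tfrac{11}6(\rho-1)\bar e+\tfrac52\bar e\le\tfrac52\rho\bar e .$$

*Part (b).* Let $v$ be the plurality labeling. Every possible dissent satisfies $\psi(u)\ge u/2$, so $\langle u\rangle\le2\bar e$. Put $a_i=\psi'(u_i)=1-2\kappa u_i\in[0,1]$.

Consider any other alignment, and let $u_i'$ be the proportion of its labels at $i$ that differ from $v(i)$. Its dissent is at most $u_i'$. By concavity, its criterion is at most $\Psi+\langle a(u'-u)\rangle$. Since $\Psi$ is minimal, no relabeling of a single $w_q$ can reduce $\langle a\mathbf 1\{w_q\ne v\}\rangle$. As $\langle1-a\rangle\le4\bar e$, it follows that
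$$h(w_q,v)\le h(\tau_q^{-1}w_q,v)+4\bar e .$$

The average over $q$ of $h(v,\tau_qz)$ is at most $\langle u\rangle+\bar e\le3\bar e$. After renaming the true labels, we may therefore assume that $h(v,z)\le3\bar e$. The triangle inequality now yields
$$h(w_q,z)\le e_q+10\bar e,\qquad h(\tau_qz,z)\le2e_q+10\bar e .$$
If $\tau_q$ fixes every large community, then $h(w_q,z)\le e_q+\hat M$. Otherwise $\hat\beta\le2e_q+10\bar e$, so
$$h(w_q,z)\le e_q+10\bar e\,(2e_q+10\bar e)/\hat\beta .$$
Averaging over $q$ proves (b). ∎

### S3. Proofs of Theorems 1 and 2

Put
$$\theta=\eta/5,\qquad \nu=\min(o,m),\qquad H=\frac{1+\theta}{1-\theta},\qquad \Lambda=\frac{9(K+t)}{\theta\nu}.$$
Then $H\le3/2$, $H(1+\theta)\le1+\eta$ and $7\Lambda=R_t$.

Condition on $G$, the set $S_q$ and the seed of run $q$. This fixes $x_q$, while each of $S_0$ and $S_q'$ is a uniform subset of $S_q$. Let $\Delta_q$ and $\Delta_q'$ be the variables of Lemma S1 for these two subsets, and denote their averages over $q$ by $\bar\Delta$ and $\bar\Delta'$. Each satisfies
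$$\mathbf E\exp(\theta\nu\Delta/9)\le e^K. \tag{S4}$$
By convexity, (S4) also holds for any fixed convex combination $\Delta^*$ of variables satisfying it, however they depend on each other. Markov's and Jensen's inequalities give
$$\mathbf P(\Delta^*>\Lambda)\le e^{-t},\qquad 7\,\mathbf E\Delta^*\le R_0. \tag{S5}$$

The definitions of $\Delta_q$ and $\Delta_q'$ imply
$$e_q\le(1+\theta)\epsilon_q+\Delta_q,\qquad h_{S_q'}(\sigma x_q,z)\le H\{h_{S_0}(\sigma x_q,z)+\Delta_q\}+\Delta_q'. \tag{S6}$$
The second inequality holds for all $\sigma$ simultaneously, so it applies to permutations chosen from the data.

*Proof of Theorem 1.* Let $\tau_q^*$ satisfy $h_{S_0}(\tau_q^*x_q,z)=e_q$. Comparing $\sigma_q$ with $(\tau_1^*)^{-1}\tau_q^*$ shows that $h_{S_0}(\sigma_qx_q,x_1)\le e_q+e_1$. Hence
$$h_{S_0}(\tau_1^*\sigma_qx_q,z)\le e_q+2e_1 .$$
The error of $\tau_1^*\hat z$ on $S_0$ is $e_1$. Applying (S6) on the remaining parts,
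$$\delta(\hat z,z)\le H(\bar e+2e_1+\bar\Delta)+\bar\Delta'\le(1+\eta)(\bar\epsilon+2\epsilon_1)+3\bar\Delta+3\Delta_1+\bar\Delta'.$$
The last three terms equal $7\Delta^*$ for a convex combination $\Delta^*$. Both claims follow from (S5). ∎

*Proof of Theorem 2.* Let $\tau$ attain the minimum defining $D$. Given everything before the draws in Step 3, the number of errors of $\tau\hat z$ on $S_0$ is a sum of independent Bernoulli variables with mean $oD$. Inequality (S1) holds for such sums too. Therefore
$$\Delta_0=\{h_{S_0}(\tau\hat z,z)-(1+\theta)D\}_+$$
has $\mathbf Ee^{\theta o\Delta_0}\le2$ and satisfies (S4).

Set $\Delta''=(sm\bar\Delta'+o\Delta_0)/n$ and $\Delta^*=(6\bar\Delta+\Delta'')/7$. By (S6),
$$\delta(\hat z,z)\le H(D+\bar\Delta)+\Delta''. \tag{S7}$$
Lemma S2(a), (S6) and $H(c_K+1)\le6$ bound the right side by $(1+\eta)c_K\bar\epsilon+7\Delta^*$. Part (a) follows from (S5).

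For part (b), call community $k$ large if $\pi_k\ge\beta$, and let $M=\sum_{k:\pi_k<\beta}\pi_k$. By (S5) and Chernoff bounds, each of the following events has probability at least $1-e^{-t}$:

- $\Delta^*\le\Lambda$;
- $\hat M\le2M+t/o$;
- every community $k$ occupies a proportion at least $\pi_k/2-(K+t)/o$ of $S_0$.

Work on their intersection, and note that $(K+t)/o\le\Lambda$. By (S6), $\bar e\le3\max(\bar\epsilon,\Lambda)$. Lemma S2(a) gives $D-\bar e\le3\bar e/2$. There are three cases.

1. If $\bar\epsilon\le\Lambda$, then $D-\bar e\le9\Lambda/2$.
2. If $\bar\epsilon>\Lambda$ and $\beta<4\Lambda$, then $D-\bar e\le9\bar\epsilon/2\le18\bar\epsilon^{\,2}/\beta$.
3. If $\bar\epsilon>\Lambda$ and $\beta\ge4\Lambda$, then Lemma S2(b) applies with $\hat\beta=\beta/4$ and gives $D-\bar e\le2M+\Lambda+4320\,\bar\epsilon^{\,2}/\beta$.

Finally, (S6) and (S7) give $\delta(\hat z,z)\le(1+\eta)\bar\epsilon+7\Lambda+\frac32(D-\bar e)$, which proves (3.3). ∎

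### S4. Proof of Theorem 3

The algorithms below use only node attributes and their seeds, so the edges play no role. The symbol $\xi_n$ denotes terms that tend to zero in probability.

*Part (a).* Take five communities $A,L,B_1,B_2,B_3$, and divide $A$ into halves $A_1,A_2$. Each half has limiting proportion $a$. Each of $L,B_1,B_2,B_3$ has limiting proportion $b<a$. Any further communities have fixed positive proportions and are always recovered exactly.

On these five communities, $\mathcal A$ returns the restriction of one of four partitions:

- type 0, with probability $p$: the clusters are $B_1$, $B_2$, $B_3$, $A_1$ and $A_2\cup L$, labeled $1,\dots,5$ in this order;
- type $j\in\{1,2,3\}$, with probability $(1-p)/3$: the clusters are $A_1\cup B_j$, $A_2$, $L$ and the two sets $B_i$ with $i\ne j$.

Under a suitable permutation, type 0 errs only on $A_2$, and type $j$ errs only on $A_1$. By Hoeffding's inequality and a union bound, the proportions of all these sets in $S_0,S_1',\dots,S_s'$ converge uniformly in probability. Thus $\mathbf P(\max_q\epsilon_q\le\epsilon)\to1$ for every $\epsilon>a$.

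With probability $p$, the output $x_1$ has type 0. Consider matching an output of type $j$ to it. With probability tending to one, $S_0$ meets every set above and contains more nodes of each half of $A$ than of each of $L,B_1,B_2,B_3$. The agreement contributed by $A_1\cup B_j$ is then largest exactly when it receives label 4. The clusters $A_2$ and $L$ meet only label 5, and their joint contribution is largest exactly when $A_2$ receives it. Every other cluster agrees fully with its own label. These choices are compatible, so the unique best matching is
$$A_1\cup B_j\mapsto4,\qquad A_2\mapsto5,\qquad B_i\mapsto i\ \ (i\ne j),\qquad L\mapsto j .$$

Pool the parts $S_q'$ of types 1, 2 and 3. They contain a proportion $1-p+\xi_n$ of all nodes. In this pool, the limiting masses are as follows:

- $A$ has mass $a$ under each of the labels 4 and 5;
- $L$ has mass $b/3$ under each of the labels 1, 2 and 3;
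- $B_j$ has mass $2b/3$ under label $j$ and $b/3$ under label 4.

Under any bijection between labels and communities, the correct mass in $A$ is at most $a$. The correct mass in $L\cup B_1\cup B_2\cup B_3$ is at most $2b$, because $L$ can gain $b/3$ only by taking label $j$ from $B_j$. The five communities have total mass $2a+4b$, so
$$\delta(\hat z,z)\ge(1-p)(a+2b)-\xi_n .$$
Choose $p$ small and $b/a$ and $\epsilon/a$ close to 1. Then $(1-p)(a+2b)>c\epsilon$. ∎

*Part (b).* Take $o=m=s$ divisible by $2(K-1)$, so that $n=(K-1)N$ with $N$ even. Communities $3,\dots,K$ are fixed blocks of $N$ nodes. Identify the other nodes with the circle $\mathbb Z_N$. For $j\in\mathbb Z_N$, let $z^j$ give label 1 to $j+1,\dots,j+N/2$ and label 2 to the rest of the circle. Each run of $\mathcal A$ returns the restriction of a uniformly chosen $z^j$.

Two such labelings at circular distance $k$ disagree on $\min(2k,N-2k)$ nodes after the best permutation. This averages to $N/4+O(1)$. By Hoeffding's inequality, whichever $z^j$ is true,
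$$\bar\epsilon\le\frac1{4(K-1)}+\xi_n .$$

Fix $0<\gamma<1/2$. We claim that every labeling $\hat z$ satisfies
$$n\,\delta(\hat z,z^j)\ge(1/2-\gamma)N \tag{S8}$$
for at least $\gamma N-2$ values of $j$.

This is immediate unless $n\delta(\hat z,z^j)<N/2$ for some $j$. In that case the fixed blocks have distinct strict majority labels under $\hat z$. Any permutation making fewer than $N/2$ errors, against any $z^j$, must match these labels to their blocks. Call the two remaining labels 1 and 2, and change all other labels on the circle to 1. Let $F(j)$ count the circle nodes on which the result differs from $z^j$. Then, for every $j$,
$$n\,\delta(\hat z,z^j)\ge\min\{F(j),N-F(j)\}.$$
We have $F(j+N/2)=N-F(j)$ and $|F(j+1)-F(j)|\le2$. Hence $|F(j_0)-N/2|\le1$ for some $j_0$. So (S8) holds whenever $j$ is within $(\gamma N-1)/2$ of $j_0$, which proves the claim.

The law of the output of a stitching rule does not depend on which $z^j$ is true. Averaging over $j$, some $j$ satisfies (S8) with probability at least $\gamma-2/N$. Take this $z^j$ as the truth. To finish, choose $\gamma$ small and $\epsilon$ slightly above $1/\{4(K-1)\}$, so that $(1/2-\gamma)/(K-1)>c\epsilon$. ∎

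*Part (c).* Draw the true labels independently, giving probability $1/(4o)$ to each of $1,\dots,K-1$ and the remaining probability to $K$. Let $\mathcal A$ return $\tau_qz$ on $S_q$, where the $\tau_q$ are independent uniform permutations. Then all $\epsilon_q=0$. Let $U$ be the set of labels $k<K$ absent from $S_0$. We have
$$\mathbf E|U|=(K-1)\Big(1-\frac1{4o}\Big)^o\ge\frac34(K-1).$$

Condition on the split, the outputs, the randomness of the rule, the true labels on $S_0$, and the restrictions of the $\tau_q$ to $[K]\setminus U$. Within any one part $S_q'$, we can permute the true labels in $U$ and adjust $\tau_q$ without changing the joint law or the conditioning variables. The restrictions of the $\tau_q$ to $U$ are therefore conditionally independent and uniform.

Suppose that $U$ is nonempty. Under each fixed global permutation, a node with label in $U$ is classified correctly with conditional probability at most $1/|U|$. Such nodes make up a proportion $|U|/(4o)+\xi_n$ of the network. Hoeffding's inequality across the $s$ parts, with a union bound over the $K!$ permutations, gives
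$$\delta(\hat z,z)\ge\frac{|U|-1}{4o}-\xi_n .$$
This holds trivially when $U$ is empty. Taking expectations,
$$\liminf\mathbf E\,\delta(\hat z,z)\ge\frac{3K-7}{16\,o}\ge\frac K{24\,o}.$$
For each $s$, some fixed $z$ has expected error at least the average over $z$. ∎

### S5. Proofs of Theorem 4 and Corollary 1

*Proof of Theorem 4.* For the first claim, insert $D\le\rho c_K\bar e$ in (S7).

For the second, draw $b$ indices independently and uniformly from $[s]$. For each of the $(K!)^b$ relabelings of the drawn outputs, compute their plurality label $v_i$ and dissent $\hat u_i$ at every $i\in S_0$. Then choose each $\sigma_q$ to minimize
$$\sum_{i\in S_0}\psi'(\hat u_i)\,\mathbf 1\{\sigma_qx_q(i)\ne v_i\}.$$
This is a $K\times K$ assignment problem with nonnegative weights. Keep the candidate with the least $\Psi$.

Fix an optimal alignment, with label distribution $P_i$ and dissent $u_i$ at node $i$. One candidate relabels the drawn outputs as this alignment does. For that candidate, put $\tilde u_i=1-P_i(v_i)$. Concavity and the choice of the $\sigma_q$ give
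$$\Psi\le\langle\psi(\hat u)+\psi'(\hat u)(\tilde u-\hat u)\rangle=\langle\psi(\tilde u)+\kappa(\tilde u-\hat u)^2\rangle\le\Psi_{\min}+\langle\tilde u-u+(\tilde u-\hat u)^2\rangle .$$

Fix a node and drop its index. Let $\hat P$ be the empirical distribution of the $b$ drawn labels. Then
$$\mathbf E\|\hat P-P\|_2^2=(1-\|P\|_2^2)/b\le2u/b,$$
so $\mathbf E(\tilde u-\hat u)^2\le2u/b\le u/\sqrt b$.

Since $v$ maximizes $\hat P$, the gap $g=\tilde u-u$ satisfies $0\le g\le\sqrt2\,\|\hat P-P\|_2$. Thus $\mathbf Eg^2\le4u/b$. If $u\ge1/4$, then $\mathbf Eg\le2\sqrt{u/b}\le4u/\sqrt b$. If $u<1/4$, then $g$ is zero or exceeds $1/2$, so $\mathbf Eg\le2\mathbf Eg^2\le4u/\sqrt b$.

Using $u\le2\psi(u)$, we obtain $\mathbf E(\Psi-\Psi_{\min})\le10\Psi_{\min}/\sqrt b$. By Markov's inequality, one attempt achieves the stated $\rho$ with probability at least $1/2$. Take the best of $J$ independent attempts. ∎

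*Proof of Corollary 1.* We use the following specialization of Lei and Rinaldo (2015, Corollaries 3.2 and 4.3). Consider a network on $d$ nodes from the model of Section 3.5, with all community proportions at least $\pi_0/2$. If $dp_n\ge C_0\log d$, then $\mathcal A$ has error at most $C_0r$ with probability at least $1-1/d$. The constant $C_0$ depends only on $K$, $B$, $\pi_0$, $\vartheta_0$ and the approximation ratio of the clustering step.

The set $S_1$ meets the condition on proportions except with probability at most $Ke^{-d\pi_0/8}$. Since $r\ge1/d$,
$$\mathbf E\epsilon_1\le C_0r+\frac1d+Ke^{-d\pi_0/8}=O(r).$$
Apply the expectation bounds of Theorems 1 and 2 with $\eta=1$. ∎
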